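# An unavoidable iterated logarithm in the integrated oracle inequality for functional nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny and Roche (2016) select a local bandwidth for kernel regression on a Hilbert space. At each fixed curve they attain the best bias–variance bound, with the variance multiplied by $\ln n$. We determine how far this loss can be reduced, uniformly in the law of the covariate, when the risk and the bound are both integrated over a new curve. We assume known bounds on the regression function and on the exponential-type moments of the noise, and Hölder exponents at most one. The lower bounds use Gaussian noise.

We construct a design under which certain Hölder classes each have minimax risk $O(1/n)$, while their union has minimax risk at least of order $\ln\ln n/n$. If the smoothness may vary with the curve, a factor $\ln\ln n$ is unavoidable. One estimator, not computationally efficient, matches both lower bounds for every design. For Gaussian and other log-concave designs it loses only a numerical constant. If the bias is measured only by the oscillation on the smoothing ball, a full factor $\ln n$ is necessary for some designs.

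**Keywords:** Functional data. Adaptation. Lower bounds. Prediction risk. Local bandwidths.

**AMS Subject Classification:** 62G08; 62C20; 62R10.

## 1. Introduction

### 1.1. Statistical model

We observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=m(X)+\varepsilon .$$
The covariate $X$ takes values in a separable infinite-dimensional Hilbert space $(\mathbb H,\|\cdot\|)$, and its law $P$ is called the design. The noise is centred and independent of $X$. The small ball probability is $\varphi^x(h)=\mathbb P(\|X-x\|\le h)$. We measure the error of an estimator at a new curve drawn from $P$:
$$\mathcal R(\widehat m,m)=\mathbb E\|\widehat m-m\|_P^2,\qquad \|f\|_P^2=\int f^2\,dP .$$

### 1.2. State of the art and motivation

Let $m$ be Hölder with exponent $\beta\le1$ and constant $L$. For a suitable collection $\mathcal H_n$ of bandwidths, Chagny and Roche (2016, Theorem 1) obtain
$$\mathbb E\big(\widehat m(x)-m(x)\big)^2\le c\min_{h\in\mathcal H_n}\Big\{L^2h^{2\beta}+\frac{\operatorname{Var}(\varepsilon)\ln n}{n\varphi^x(h)}\Big\}+\frac Cn . \tag{1}$$
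We display $L$ as it appears in their proof. They point out that the same logarithm arises under an integrated criterion in Chagny and Roche (2014), and their simulations take $x$ to be a new random curve. This raises the question of what loss is necessary once (1) is integrated against $P$.

At a fixed point the logarithm cannot in general be removed (Lepski, 1990; Brown and Low, 1996; Gaïffas, 2007). Under integrated squared loss with regular Euclidean designs, adaptation to smoothness is typically free (Lepski et al., 1997; Barron et al., 1999; Akakpo, 2012). Those results use a geometry that (1) does not require.

In metric spaces, Kpotufe and Garg (2013) adapt to local smoothness and dimension, and Hanneke et al. (2023) obtain bounds in terms of averaged pointwise Hölder constants. Kuzborskij and Cesa-Bianchi (2020) adapt to local Lipschitz constants by pruning hierarchical nets. These bounds contain logarithmic factors and a dimension or covering number. To our knowledge, the loss needed in the integrated form of (1) has not been determined.

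### 1.3. Contribution and overview

The answer depends on how the bias is bounded. Under the boundedness and noise assumptions of Section 2, the worst-case losses over designs are as follows.

| Bias bound | Loss relative to the integrated bias–variance bound |
|---|---|
| One Hölder condition on $\mathbb H$ | an additive term of exact order $\ln\ln n/n$ |
| A Hölder condition at each curve | a factor of exact order $\ln\ln n$ |
| Oscillation on the smoothing ball | a factor at least of order $\ln n$ |

In particular, adaptation over ordinary Hölder classes is not always free under integrated squared loss. The first two losses disappear for log-concave designs, whatever the covariance operator.

Section 2 defines the benchmarks. Section 3 states the lower bounds, and Section 4 constructs the estimator that matches the first two. Section 5 contains the proofs.

## 2. Risk of an estimator with ideal bandwidths

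### 2.1. Assumptions

$(H_\infty)$ The function $m$ is Borel and $|m|\le1$.

$(H_\varepsilon)$ For every integer $l\ge2$, $\mathbb E|\varepsilon|^l\le l!/2$.

Any other known scale reduces to this one by dividing the responses by a constant. Standard Gaussian noise satisfies $(H_\varepsilon)$. One statement also uses the following condition, which holds for every Gaussian design.

$(H_{lc})$ Every finite-dimensional projection of $P$ is a log-concave measure, possibly degenerate.

For $\beta\in(0,1]$ and $L>0$, let $\mathcal F(\beta,L)$ be the set of functions with $|m|\le1$ and $|m(x)-m(y)|\le L\|x-y\|^\beta$ for all $x,y$. The letter $C$ denotes numerical constants from now on.

### 2.2. Upper bound for the risk

We use three bounds for the bias at $x$ with bandwidth $h>0$:
$$b_{\beta,L}(x,h)=Lh^\beta,\qquad \Omega_m(x,h)=\sup_{y\in\mathbb H}\frac{h\,|m(y)-m(x)|}{h\vee\|y-x\|},\qquad \omega_m(x,h)=\sup_{\|y-x\|\le h}|m(y)-m(x)| .$$
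All three are set to zero at $h=0$. If $|m(y)-m(x)|\le L\|y-x\|^\beta$ for all $y$, then
$$\omega_m(x,h)\le\Omega_m(x,h)\le Lh^\beta .$$
Here $L$ and $\beta\le1$ may depend on $x$. Thus $\Omega_m$ takes advantage of all pointwise Hölder conditions at once.

For a bias bound $b$ and a number $\Lambda\ge1$, define
$$\mathcal O_\Lambda(b)=\int\inf_{h>0}\Big\{b(x,h)^2+\frac{\Lambda}{n\varphi^x(h)}\Big\}P(dx),$$
with $1/0=\infty$. For $b_{\beta,L}$ and $\Omega_m$ the infimum may be taken over rational $h$, and the integrand is measurable. We integrate other bias bounds only for finitely supported designs. Clearly
$$\Lambda/n\le\mathcal O_\Lambda(b)\le\Lambda\,\mathcal O_1(b). \tag{2}$$

The integrated form of (1), with all bandwidths allowed, corresponds to $\Lambda=\ln n$. The value $\Lambda=1$ corresponds to known smoothness, as the next proposition shows. Let $\widehat m_h(x)$ be the average of the $Y_i$ with $\|X_i-x\|\le h$, or zero if there are none.

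**Proposition 1.** *Under $(H_\infty)$ and $(H_\varepsilon)$,*
$$\mathbb E\big(\widehat m_h(x)-m(x)\big)^2\le\omega_m(x,h)^2+\frac3{n\varphi^x(h)} .$$
*Hence, for a given design, the minimax risk over $\mathcal F(\beta,L)$ is at most $3\mathcal O_1(b_{\beta,L})$.*

This is a form of Proposition 1 of Chagny and Roche (2016). We do not claim that $\mathcal O_1(b_{\beta,L})$ is the order of the minimax risk for every design.

## 3. Lower bounds

In this section the noise is standard Gaussian. Infima run over all estimators, including those that know the design.

### 3.1. Global smoothness

**Theorem 1.** *There are a real random variable $\xi$ and an integer $n_0$ with the following property. Let $X=\xi u+W$, where $u$ is a unit vector and $W$ is independent of $\xi$ with $\mathbb E\|W\|^2\le1$. For every $n\ge n_0$ there is a finite set $\Theta_n\subset[1/2,1]\times(0,1]$ such that*
$$\max_{(\beta,L)\in\Theta_n}\mathcal O_1(b_{\beta,L})\le\frac5n,\qquad \inf_{\widehat m}\ \max_{(\beta,L)\in\Theta_n}\ \sup_{m\in\mathcal F(\beta,L)}\mathcal R(\widehat m,m)\ge\frac{\ln\ln n}{50\,n}.$$
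*The same conclusion holds for a design that depends on $n$ and is supported in the unit ball.*

The first design does not depend on $n$, and $\xi$ has infinite variance. An example is Brownian motion on $[0,1]$ with a heavy-tailed random intercept. By Proposition 1, each of the classes taken alone has minimax risk at most $15/n$.

The construction makes each exponent $\beta$ single out one scale of $\xi$, which then has to be found among a power of $\ln n$ candidates. A similar count produces the iterated logarithm in adaptive testing (Spokoiny, 1996).

### 3.2. Local smoothness

When the smoothness varies with the curve, the loss becomes multiplicative and persists far from the parametric rate. Write
$$L_m(x)=\sup_{y\ne x}\frac{|m(y)-m(x)|}{\|y-x\|}.$$

**Theorem 2.** *Fix $\gamma\in(0,1)$ and an integer $a\ge1$. Let $n\ge n_0(\gamma,a)$, and let $K$ be an integer with $1\le K\le n^\gamma$. Each of the following statements holds for some finitely supported design in the unit ball and some finite set $\mathcal M$ of Lipschitz functions bounded by one.*

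*(a) Every $m\in\mathcal M$ satisfies $\mathcal O_1(\Omega_m)\le\mathcal O_1\big(L_m(x)h\big)\le5K/n$, and*
$$\inf_{\widehat m}\max_{m\in\mathcal M}\mathcal R(\widehat m,m)\ge\frac{K\ln\ln n}{50\,n}.$$

*(b) Every $m\in\mathcal M$ satisfies $\mathcal O_1\big(\omega_m(x,ah)\big)\le(a+3)K/n$, and, for a constant $c(\gamma,a)>0$,*
$$\inf_{\widehat m}\max_{m\in\mathcal M}\mathcal R(\widehat m,m)\ge c(\gamma,a)\frac{K\ln n}{n}.$$

Suppose that $\mathcal R(\widehat m,m)\le C\mathcal O_{\Lambda_n}(\Omega_m)+Cn^{-\delta}$ for some $\delta>0$, all designs and all $m$ satisfying $(H_\infty)$. Taking $\gamma>1-\delta$ and $K=\lfloor n^\gamma\rfloor$, we see from (2) that $\Lambda_n$ is at least of order $\ln\ln n$. With $\omega_m$ in place of $\Omega_m$, it is at least of order $\ln n$. Enlarging the ball by a fixed factor does not help.

### 3.3. Conflict with pointwise adaptation

An estimator that keeps the guarantee (1) at every curve cannot improve on $\ln n$ after integration. The argument is that of Brown and Low (1996). Related trade-offs appear in Cai et al. (2007).

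**Proposition 2.** *Let $\ln n\ge32$, $\|u\|=1$ and $P=(1-n^{-1/2})\delta_0+n^{-1/2}\delta_u$. Then $\mathcal O_1(b_{1,1})\le2/n$. However, any estimator with $\mathbb E\,\widehat m(u)^2\le n^{-3/4}$ when $m=0$ satisfies*
$$\sup_{m\in\mathcal F(1,1)}\mathcal R(\widehat m,m)\ge\frac{\ln n}{32\,n}.$$

## 4. Adaptive estimation

### 4.1. Candidate partitions

Let $n\ge16$ and $N=\lfloor n/3\rfloor$, and take three disjoint subsamples of size $N$. Put $A=64^2$, and let $J\ge0$ be the largest integer with $1+A+\dots+A^J\le N$. From the covariates of the first subsample, form disjoint batches $\mathcal Z_0,\dots,\mathcal Z_J$ with $|\mathcal Z_k|=A^k$. Points are distinguished by their indices, and all ties are broken by smallest index.

For a nonempty set $S$ of these points, let $d(x,S)$ be the distance from $x$ to $S$, and let $V(p,S)$ be the Voronoi cell of $p\in S$. This cell is convex and shrinks as $S$ grows. A *candidate* is such a set together with a weight $\ell$. We use two families of candidates.

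**First family.** Take the distinct sets
$$S_{\beta,L}=\mathcal Z_0\cup\bigcup_{k=1}^J\big\{z\in\mathcal Z_k:\ L\,d(z,\mathcal Z_{k-1})^\beta>64^{k-1}n^{-1/2}\big\},\qquad \beta\in(0,1],\ L>0,$$
with weights $\ell=|S|+3\ln(|S|J+1)$.

**Second family.** These sets are generated by sequences of yes/no answers. Start from $S_0=\mathcal Z_0$. Each retained point $p$ carries a number $\lambda_p$, initially zero. At stage $k=1,\dots,J$, do the following for each $p\in S_{k-1}$ in turn.

1. List the points $z\in\mathcal Z_k\cap V(p,S_{k-1})$ with $\|z-p\|>64^k\lambda_p$, in decreasing order of distance to $p$.
2. Go down the list, reading one answer per point. On "yes", retain $z$. On the first "no", set $\lambda_p=64^{-k}\|z-p\|$ and leave the list.

Let $S_k$ consist of $S_{k-1}$ and the newly retained points. Every complete run gives a candidate $S=S_J$. If the run contains $\nu$ answers "no", its weight is
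$$\ell=\min\big\{|S|\ln\big(e(J+2)\big),\ |S|+\nu\big\}.$$

Retaining only the points that earlier points represent poorly is an idea from condensed nearest neighbours (Hart, 1968) and online facility location (Meyerson, 2001). Here the ordering by distance gives the retained set a short description. The numbers $\lambda_p$ avoid questions whose answer is already implied.

### 4.2. Selection rule

For each candidate, let $\widehat f_S$ be the regressogram on the Voronoi cells of $S$, computed from the second subsample, as in the prototype rules of Györfi and Weiss (2021). It is clipped to $[-1,1]$ and equals zero on cells without observations.

Let $\widehat m$ be the regressogram of the candidate that minimises
$$\sum_i\big(Y_i-\widehat f_S(X_i)\big)^2+24\,\ell,$$
where the sum runs over the third subsample. This use of weights follows the standard approach to model selection (Barron et al., 1999). The estimator requires no knowledge of the design or the smoothness.

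### 4.3. Theoretical results

**Theorem 3.** *Assume $(H_\infty)$ and $(H_\varepsilon)$. There is a numerical constant $C$ such that the following statements hold for every $n\ge16$ and every design.*

*(i) If $m\in\mathcal F(\beta,L)$, then*
$$\mathcal R(\widehat m,m)\le C\Big\{\mathcal O_1(b_{\beta,L})+\frac{\ln\ln n}{n}\Big\}.$$

*(ii) Without any further assumption,*
$$\mathcal R(\widehat m,m)\le C\int\inf_{h>0}\Big\{\Omega_m(x,h)^2+\frac{\ln\ln n}{n\varphi^x(h)}\Big\}P(dx).$$

*(iii) Under $(H_{lc})$, $\mathcal R(\widehat m,m)\le C\,\mathcal O_1(\Omega_m)$.*

Theorem 1 shows that the remainder in (i) has the smallest possible order. Theorem 2(a) does the same for the factor in (ii).

*Remark 1.* A kernel estimator with a data-driven local bandwidth attains the same bounds. Choose $\widetilde h(x)$ to minimise $|\widehat m_h(x)-\widehat m(x)|$, which takes finitely many values as $h$ varies. For every $h$,
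$$|\widehat m_{\widetilde h(x)}(x)-m(x)|\le2|\widehat m(x)-m(x)|+|\widehat m_h(x)-m(x)|,$$
and Proposition 1 bounds the last term.

*Remark 2.* The purpose of Theorem 3 is to show that the lower bounds are sharp. Its constant is large, and the second family may be exponentially large. We do not know whether (ii) can be attained in polynomial time.

## 5. Proofs

### 5.1. Preliminary results

If $Q$ is binomial with mean $v>0$, then $\mathbb E[1/(Q+1)]\le1/v$. Consequently
$$\mathbb P(Q=0)\le1/v,\qquad \mathbb E[\mathbf 1_{\{Q\ge1\}}/Q]\le2/v. \tag{3}$$

To prove Proposition 1, let $Q$ count the covariates in the ball. Given the covariates, the mean squared error is at most $\omega_m(x,h)^2+1/Q$ if $Q\ge1$, and at most $1$ otherwise. Now apply (3).

Theorems 1 and 2 use the following standard consequence of Fano's inequality.

**Lemma 1.** *Let the noise be standard Gaussian, $M\ge16$ and $t=(\ln M)/2$. Let $g_{q,l}$, for $1\le q\le K$ and $1\le l\le M$, be Borel functions that are nonzero on pairwise disjoint sets, with $\|g_{q,l}\|_P^2=t/n$. Put*
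$$\mathcal M=\Big\{\sum_{q=1}^K g_{q,l_q}:\ (l_q)\in\{1,\dots,M\}^K\Big\}.$$
*Then $\inf_{\widehat m}\max_{m\in\mathcal M}\mathcal R(\widehat m,m)\ge K\ln M/(8n)$.*

*Proof.* Draw the $l_q$ independently and uniformly. Let $G_q=\bigcup_l\{g_{q,l}\ne0\}$, and let $\widehat l_q$ minimise $\int_{G_q}(\widehat m-g_{q,l})^2dP$. The functions $g_{q,l}$ have mutual squared distance $2t/n$. So $\widehat l_q\ne l_q$ implies $\int_{G_q}(\widehat m-m)^2dP\ge t/(2n)$.

Fix the other indices. Each of the $M$ possible laws of the sample has Kullback–Leibler divergence $t/2$ from the law obtained by deleting the $q$th summand. Fano's inequality gives
$$\mathbb P(\widehat l_q\ne l_q)\ge1-\frac{t/2+\ln2}{\ln M}\ge\frac12 .$$
Summing over the disjoint sets $G_q$ proves the lemma. ∎

**Lemma 2.** *Write $\Omega=\Omega_m$. For $s\ge1$, $x,z\in\mathbb H$ and any finite nonempty $S$,*
$$\Omega(x,h)\le\Omega(x,sh)\le s\,\Omega(x,h), \tag{4}$$
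$$\Omega(z,h)\le3\,\Omega(x,h)\quad\text{if }\|x-z\|\le h, \tag{5}$$
$$\Omega(x,d(x,S))\le\max\big\{2\,\Omega(x,\|x-z\|),\ 6\,\Omega(z,d(z,S))\big\}. \tag{6}$$

*Proof.* Inequality (4) holds for each term of the supremum defining $\Omega$. For (5), combine
$$|m(y)-m(z)|\le|m(y)-m(x)|+\Omega(x,h)\quad\text{and}\quad h\vee\|y-x\|\le2(h\vee\|y-z\|).$$
For (6), put $r=\|x-z\|\vee d(z,S)$. Since $d(x,S)\le2r$, the left side is at most $2\Omega(x,r)$. If $r=d(z,S)$, apply (5) with $x$ and $z$ exchanged. ∎

### 5.2. Proof of Theorem 1

**Step 1. The design.** Define radii $R_j$ and probabilities $w_j$, for $j\ge0$, by
$$R_0=1,\qquad R_j=e^{3j^3}R_{j-1},\qquad w_j=e^{-6j^3+3j^2}w_{j-1},\qquad\sum_jw_j=1 .$$
Since $w_j\le e^{-3}w_{j-1}$, we have $w_0\ge1/2$. Let $\xi=R_I$, where $\mathbb P(I=j)=w_j$.

For $l\ge1$, set $\beta_l=1-1/(2l+1)$ and $F_l(j)=w_jR_j^{2\beta_l}$. Then
$$\ln\frac{F_l(j)}{F_l(j-1)}=3j^2\Big(1-\frac{2j}{2l+1}\Big).$$
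For $1\le j\le l$ this is at least $3j^2/(2j+1)\ge j$. For $j>l$ it is at most $-3j^2/(2j-1)\le-j$. Summing two geometric series gives
$$\sum_{j\ne l}F_l(j)\le4e^{-l}F_l(l). \tag{7}$$

**Step 2. The alternatives.** Let $M=\lfloor(\ln n)^{1/5}\rfloor$ and $t=(\ln M)/2$, with $n$ large enough that $M\ge16$. For $M<l\le2M$, put
$$g_l(x)=L_l\big(R_l/2-\|x-R_lu\|\big)_+^{\beta_l},$$
where $L_l$ is chosen so that $\|g_l\|_P^2=t/n$. The supports are disjoint because $R_{l+1}>3R_l$.

We have $\mathbb P(\|W\|\le2)\ge3/4$, and $g_l(X)\ge L_l(R_l/4)^{\beta_l}$ on the event $\{I=l,\ \|W\|\le2\}$. Hence
$$L_l^2F_l(l)\le22\,t/n. \tag{8}$$
For large $n$ we also have $w_l\ge\frac12e^{-96M^4}\ge n^{-1/2}$, so
$$L_l^2\le L_l^2R_l^{2\beta_l}\le22\,t\,n^{-1/2}\le1 .$$
Thus $g_l\in\mathcal F(\beta_l,L_l)$ and $L_l\le1$. Take $\Theta_n=\{(\beta_l,L_l):M<l\le2M\}$. Lemma 1 with $K=1$ gives the lower bound, since $\ln M\sim\frac15\ln\ln n$.

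**Step 3. The benchmark.** We bound the infimum over $h$ by an explicit choice.

- If $I=l$, take $h=\|W\|+2$. The ball around $X$ contains the ball of radius $2$ around $R_lu$, so $\varphi^X(h)\ge3w_l/4$.
- If $I\ne l$, take $h=R_I+\|W\|+2$. The ball around $X$ contains the ball of radius $2$ around $u$, so $\varphi^X(h)\ge3/8$.

The integrated variance term is at most $(4/3+8/3)/n=4/n$.

For the bias, note that $h\le\|W\|+3$ in the first case and $h\le R_I(\|W\|+3)$ in the second. Also $\mathbb E(\|W\|+3)^2\le16$ and $w_l\le F_l(0)$. By (7) and (8),
$$L_l^2\,\mathbb Eh^{2\beta_l}\le32L_l^2\sum_{j\ne l}F_l(j)\le\frac{2816\,t\,e^{-M}}n\le\frac1{2n}.$$
This proves $\mathcal O_1(b_{\beta_l,L_l})\le5/n$.

**Step 4. A bounded design.** Take $W=0$, and replace $I$ by $0$ when $I>2M$. This at most doubles $w_0$, so the conclusions above still hold. Now divide the covariate by $R_{2M}$ and multiply each $L_l$ by $R_{2M}^{\beta_l}$. Risks and benchmarks are unchanged. Since $R_{2M}=n^{o(1)}$, the new constants are at most one for large $n$. ∎

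### 5.3. Proof of Theorem 2

The benchmarks are invariant under a common dilation of the design and the functions, so we may ignore the unit ball constraint. Let $u_0,u_1,\dots$ be orthonormal.

Both designs consist of $K$ translates of one group of atoms, each group having mass $1/K$. The centres of the groups are $c_q=q\Delta u_0$, where $\Delta$ is chosen last and sufficiently large. In both cases $t=(\ln M)/2$, and $\mathcal M$ is the set in Lemma 1.

Its elements will be Lipschitz. Letting $h\downarrow0$ therefore shows that any single atom contributes at most $1/n$ to the benchmark.

**Part (a).** Let $M=\lfloor(\ln n)^{1/5}\rfloor$. For $1\le j\le M$, put mass $w_j=M^{-j}/K$ at $x_{q,j}=c_q+M^ju_0$. Put the rest of the group's mass, at least $1/(2K)$, at $c_q$. Define
$$g_{q,l}(x)=\alpha_l\big(1-2M^{-l}\|x-x_{q,l}\|\big)_+,\qquad\alpha_l^2=\frac t{nw_l}.$$
For large $n$, $\alpha_l^2\le tM^Mn^{\gamma-1}\le1$. The supports are disjoint and each contains exactly one atom. Lemma 1 gives the lower bound.

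Fix $m\in\mathcal M$ and a group $q$, and write $l=l_q$. The atoms $c_q$ and $x_{q,l}$ contribute at most $2/n$. At any other atom $x_{q,j}$, take $h=M^j$. The ball contains $c_q$, so these variance terms sum to at most $\sum_jw_j\,2K/n\le1/n$.

Such an atom has $m(x_{q,j})=0$ and lies at distance at least $M^{j\vee l}/3$ from the support of $g_{q,l}$. For $\Delta$ large enough, this gives $L_m(x_{q,j})\le3\alpha_lM^{-(j\vee l)}$. The bias terms therefore sum to at most
$$\sum_{j\ne l}9w_j\alpha_l^2M^{2j-2(j\vee l)}=\frac{9t}n\sum_{j\ne l}M^{-|j-l|}\le\frac{9\ln M}{(M-1)n}\le\frac2n .$$
Each group thus contributes at most $5/n$.

**Part (b).** Let $D=a+1$ and $M=\lfloor n^{(1-\gamma)/(4D)}\rfloor$. Each group is a star with $M$ arms. For $1\le l\le M$ and $1\le j\le D$, put mass $w_j=M^{-2j}/K$ at $c_q+ju_l$. Put the rest of the group's mass, at least $1/(2K)$, at $c_q$. Define
$$g_{q,l}(x)=\alpha\big(1-2\|x-c_q-Du_l\|\big)_+,\qquad\alpha^2=\frac t{nw_D}\le t\,n^{-(1-\gamma)/2}.$$
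For large $n$ we have $\alpha\le1$, and Lemma 1 gives the lower bound.

The centre and the atoms of arm $l_q$ contribute at most $(D+1)/n$. Every other atom $x$ of the group is at distance more than $a$ from the support of $m$. Take $h=1$ there, so that $\omega_m(x,ah)=0$. The ball contains the next atom towards the centre, whose mass is at least $M^2/2$ times that of $x$. These atoms together contribute at most $2MD/(nM^2)\le1/n$ for large $n$. Each group thus contributes at most $(a+3)/n$. ∎

### 5.4. Proof of Proposition 2

Letting $h\downarrow0$ at both atoms gives $\mathcal O_1(b_{1,1})\le2/n$. Put $w=n^{-1/2}$, $\alpha^2=\ln n/(8\sqrt n)\le1$ and $m_1(x)=\alpha\min(1,\|x\|)$, so that $m_1\in\mathcal F(1,1)$.

Under $m=0$, the likelihood ratio of $m_1$ has second moment
$$\big(1+w(e^{\alpha^2}-1)\big)^n\le e^{2nw\alpha^2}=n^{1/4}.$$
By the Cauchy–Schwarz inequality, $|\mathbb E_{m_1}\widehat m(u)|\le n^{-1/4}\le\alpha/2$. Hence $\mathcal R(\widehat m,m_1)\ge w\alpha^2/4=\ln n/(32n)$. ∎

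### 5.5. Proof of Theorem 3

Write $\Omega=\Omega_m$. The definitions give $N\ge n/4$, $A^{J+1}\ge n/8$ and $\ln(e(J+2))\le C\ln\ln n$.

**Step 1. The weights satisfy $\sum e^{-\ell}\le3$.** Consider the sets of size $s$ in the first family. From each batch $k\ge1$, they can only use the $s$ points with the largest values of $d(z,\mathcal Z_{k-1})$, and never a point where this distance vanishes. This leaves at most $sJ$ points.

Among these, membership is decided by a half-plane in the coordinates $(\ln d(z,\mathcal Z_{k-1}),k)$. Half-planes have VC dimension three, so Sauer's lemma allows at most $(sJ+1)^3$ sets. The first family contributes at most $\sum_{s\ge1}e^{-s}\le1$.

For the second family, draw independent answers with probability $\pi$ of "yes". A given run has probability $\pi^{|S|-1}(1-\pi)^\nu$, and these probabilities sum to one. There is at most one "no" per retained point and stage, so $\nu\le J|S|$.

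- With $\pi=1/(J+2)$, the probability of the run is at least $\exp\{-|S|\ln(e(J+2))\}$.
- With $\pi=1/2$, it is at least $\exp\{-|S|-\nu\}$.

The second family therefore contributes at most $2$.

**Step 2. Reduction to one candidate.** We show that any candidate $(S,\ell)$ determined by $m$ and the first subsample satisfies
$$\mathcal R(\widehat m,m)\le C\,\mathbb E\Big[\int\Omega(x,d(x,S))^2P(dx)+\frac\ell n\Big]. \tag{9}$$

Condition on the first two subsamples. For a candidate regressogram $f$, put $g=f-m$ and
$$\zeta_f=(Y-f(X))^2-\varepsilon^2=g(X)^2-2\varepsilon g(X).$$
Then $\mathbb E\zeta_f=\|g\|_P^2$. Since $|g|\le2$ and $|\zeta_f|\le2|g(X)|(1+|\varepsilon|)$, we have
$$\mathbb E|\zeta_f|^l\le8\,l!\,8^{l-2}\|g\|_P^2\qquad(l\ge2).$$
Expanding the exponential gives $\mathbb Ee^{-\zeta_f/24}\le e^{-\|g\|_P^2/48}$.

Let $\overline\zeta_f$ be the mean over the third subsample. Jensen's inequality and Step 1 yield
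$$\mathbb E\max\Big\{\tfrac12\|f-m\|_P^2-\overline\zeta_f-\frac{24\ell}N\Big\}\le\frac{24\ln3}N,$$
where the maximum is over all candidates. The selected candidate minimises $\overline\zeta_f+24\ell/N$. Its conditional risk is therefore at most
$$2\|\widehat f_S-m\|_P^2+48(\ell+\ln3)/N .$$

Now condition on the first subsample only. On a cell $V(p,S)$ of mass $w>0$, the response has conditional variance at most $2$. By (3), the regressogram estimates the cell mean of $m$ with mean squared error at most $5/(Nw)$. In $L^2(P)$ on the cell, this mean approximates $m$ at least as well as the constant $m(p)$. Hence
$$\mathbb E\|\widehat f_S-m\|_P^2\le\int\Omega(x,d(x,S))^2P(dx)+\frac{5|S|}N .$$
Since $\ell\ge|S|\ge1$, (9) follows.

**Step 3. A criterion for a good candidate.** Let $b=\Omega$, or let $b=b_{\beta,L}$ with $m\in\mathcal F(\beta,L)$. In both cases $b\ge\Omega$. Fix $\Lambda\ge1$, and define
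$$\eta=\Lambda/n,\qquad\tau_k=64^k\sqrt\eta,\qquad B_k(x)=\big\{b(x,d(x,\mathcal Z_k))>\tau_k\big\}.$$
Suppose that $S\supset\mathcal Z_0$ has the following two properties.

- **(S1)** If $z\in S\cap\mathcal Z_k$ with $k\ge1$, then $B_{k-1}(z)$ holds.
- **(S2)** For every $k$ and $z\in\mathcal Z_k$, $\Omega(z,d(z,S))\le3\tau_k$.

We claim that
$$\mathbb E\Big[\int\Omega(x,d(x,S))^2P(dx)+\eta|S|\Big]\le C\,\mathcal O_\Lambda(b). \tag{10}$$

Fix $x$ and $h$, and put $\varphi=\varphi^x(h)$. The numbers $\tau_k^2$ with $\tau_k<b(x,h)$ sum to at most $2b(x,h)^2$. For any other $k$, the event $B_k(x)$ requires $\mathcal Z_k$ to miss the ball of radius $h$ around $x$, which has probability $(1-\varphi)^{A^k}$. Moreover,
$$\sum_{k\ge0}A^k(1-\varphi)^{A^k}\le2\sum_{i\ge1}(1-\varphi)^i\le2/\varphi .$$
Taking the infimum over $h$ and integrating gives
$$\sum_{k=0}^J\tau_k^2\int\mathbb P(B_k(x))\,P(dx)\le2\,\mathcal O_\Lambda(b). \tag{11}$$
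The batches are independent, so (S1) and (11) give $\eta\,\mathbb E|S|\le\eta+2A\,\mathcal O_\Lambda(b)$.

Next, let $k(x)$ be the first $k\le J$ for which $B_k(x)$ fails, or $J+1$ if there is none. Then
$$\Omega(x,d(x,S))\le18\tau_{k(x)} .$$
If $k(x)\le J$, this follows from (S2) and (6), with $z$ the point of $\mathcal Z_{k(x)}$ nearest to $x$. Otherwise it follows from $\Omega\le2$ and $\tau_{J+1}^2\ge1/8$. Finally,
$$\tau_{k(x)}^2\le\eta+A\sum_{k=0}^J\tau_k^2\mathbf 1_{B_k(x)} .$$
Together with (11) and (2), this proves (10).

**Step 4. Proof of (i).** Take $\Lambda=1$, $b=b_{\beta,L}$ and $S=S_{\beta,L}$. Property (S1) holds by definition. By induction on $k$ and subadditivity of $h\mapsto h^\beta$, every $z\in\mathcal Z_k$ satisfies
$$L\,d(z,S)^\beta\le\tau_0+\dots+\tau_{k-1}\le\tau_k .$$
This gives (S2). Since $\ell\le4|S|+3\ln(J+1)$, (9) and (10) prove (i).

**Step 5. Proof of (ii).** Take $b=\Omega$ and any $\Lambda\ge1$. Consider the run that answers "yes" for $z$ in the list of $p$ at stage $k$ exactly when
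$$\Omega(p,\|z-p\|)>\tau_k . \tag{12}$$

At the start of stage $k$ we have $\Omega(p,64^k\lambda_p)\le\tau_k$. Indeed, either $\lambda_p=0$, or it was set at a stage $k'<k$ with $\Omega(p,64^{k'}\lambda_p)\le\tau_{k'}$, and (4) applies. So points omitted from the list fail (12). By monotonicity, so do the points after the first "no". Hence a point $z\in\mathcal Z_k\cap V(p,S_{k-1})$ is retained if and only if (12) holds.

By (5), every $z\in\mathcal Z_k$ therefore satisfies $\Omega(z,d(z,S_k))\le3\tau_k$, which gives (S2). If $z\in\mathcal Z_k$ is retained, then (5), (6) and this last bound at stage $k-1$ give
$$\frac{64}3\tau_{k-1}<\Omega(z,d(z,S_{k-1}))\le\max\big\{2\,\Omega(z,d(z,\mathcal Z_{k-1})),\ 18\tau_{k-1}\big\}.$$
Since $64/3>18$, the event $B_{k-1}(z)$ holds. This is (S1).

For $\Lambda=\ln\ln n$, the weight of this run satisfies $\ell/n\le C\eta|S|$. Now (9) and (10) prove (ii).

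**Step 6. Proof of (iii).** Use the run (12) with $\Lambda=1$, together with the following lemma, proved in the next subsection.

**Lemma 3.** *Under $(H_{lc})$, the run (12) satisfies $\mathbb E\nu\le12\,\mathbb E|S|$.*

The lemma gives $\mathbb E\ell\le13\,\mathbb E|S|$, and (9) and (10) prove (iii). ∎

### 5.6. Proof of Lemma 3

We use the dilation inequality of Lovász and Simonovits (1993); see also Guédon (1999). If $\mu$ is a log-concave probability measure on a Euclidean space, $p$ is a point and $G(r)=\mu\{x:\|x-p\|>r\}$, then
$$G(sr)\le G(r)^{(s+1)/2}\qquad(s\ge1,\ r>0). \tag{13}$$
By right-continuity it also holds at $r=0$.

Under $(H_{lc})$, (13) applies to $P$ conditioned on a cell $V(p,S)$ of positive mass. To see this, project onto increasing finite-dimensional subspaces that contain $S$ and have dense union. Membership in the cell depends only on the projection. Each projected law is thus a log-concave measure conditioned on a convex set, and is log-concave. The projected distances to $p$ increase to the true distance, so (13) passes to the limit.

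**Step 1. Large later distances are rare.** Fix a point $p$ by its index, and let $\mathcal G_k$ be generated by $\mathcal Z_0,\dots,\mathcal Z_k$. Let $H_k$ be the event that $p\in S_{k-1}$ and that $V_k=V(p,S_{k-1})$ meets $\mathcal Z_k$. On $H_k$, define:

- $\rho_k$, the largest distance from $p$ to a point of $\mathcal Z_k\cap V_k$;
- $T_k$, the number of $j\in\{1,\dots,J-k\}$ for which $\mathcal Z_{k+j}\cap V_k$ contains a point at distance more than $64^j\rho_k$ from $p$.

We claim that
$$\mathbb E[T_k\mathbf 1_{H_k}\mid\mathcal G_{k-1}]\le5\,\mathbb P(H_k\mid\mathcal G_{k-1}). \tag{14}$$

Condition on $\mathcal G_{k-1}$. We may assume that $p\in S_{k-1}$ and $P(V_k)>0$. The count $Q=|\mathcal Z_k\cap V_k|$ is binomial with mean $v=A^kP(V_k)$. Let $G$ be the tail function in (13) for $P(\cdot\mid V_k)$, and put $\theta=G(\rho_k)$.

Given $Q\ge1$, the variable $\theta$ is stochastically dominated by the minimum of $Q$ independent uniform variables. Hence, for $r\ge1$,
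$$\mathbb E[\theta^r\mid Q]\le\prod_{i=1}^Q\frac i{r+i}\le\frac2{r(Q+1)} .$$
Given $\mathcal G_k$, a union bound and (13) show that $j$ is counted in $T_k$ with probability at most
$$\min\big\{1,\ vA^j\theta^{64^j/2}\big\}\le v^{1/4}\,8^j\,\theta^{64^j/8}.$$
Summing over $j$ gives, on $\{Q\ge1\}$,
$$\mathbb E[T_k\mid Q]\le\frac{16}7\,\frac{v^{1/4}}{Q+1}.$$

Finally, $v^{1/4}\,\mathbb E[\mathbf 1_{\{Q\ge1\}}/(Q+1)]\le2\,\mathbb P(Q\ge1)$. This is immediate if $v\le1$. If $v>1$, the left side is at most $v^{-3/4}\le1$, while $\mathbb P(Q\ge1)\ge1-e^{-1}$. Since $32/7<5$, (14) follows.

**Step 2. Counting the answers "no".** Call stage $k$ *idle* for $p$ if $H_k$ holds but no point of $\mathcal Z_k\cap V_k$ is retained. Let $E_k$ be the event that $H_k$ holds and no earlier stage was idle. If $y_p$ is the number of points retained from the lists of $p$, then
$$\sum_k\mathbf 1_{E_k}\le(1+y_p)\mathbf 1_{\{p\in S\}} .$$

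Let $\nu_p$ count the answers "no" in the lists of $p$. Up to and including the first idle stage, if any, there are at most $\sum_k\mathbf 1_{E_k}$ of them.

After an idle stage $k$ we have $\lambda_p\ge64^{-k}\rho_k$, because the farthest point was either refused or omitted from the list. The number $\lambda_p$ never decreases, and the cell of $p$ only shrinks. So at most $T_k$ answers "no" follow. Therefore
$$\nu_p\le\sum_k\mathbf 1_{E_k}(1+T_k).$$

The event that no stage before $k$ was idle belongs to $\mathcal G_{k-1}$. By (14),
$$\mathbb E\nu_p\le6\sum_k\mathbb P(E_k)\le6\,\mathbb E\big[(1+y_p)\mathbf 1_{\{p\in S\}}\big].$$
Summing over $p$ and using $\sum_py_p=|S|-1$ proves the lemma. ∎
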